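\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{High-Probability PL-SGD with Markovian Noise:\\ A Proof by One Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic gradient descent (SGD) on a smooth Polyak--\L{}ojasiewicz (PL) objective, with gradients sampled along a Markov chain. Sarkar, Chakrabartty and Aggarwal proved a time-uniform high-probability bound that is linear in the mixing time. Their argument delays the iterates and applies concentration on residue classes of the time index. We give a short, self-contained proof of their theorem by one application of Ville's inequality. The supermartingale is an exponential multiplied by an affine function of the solution of the Poisson equation. Because that solution stays outside the exponent, it is never squared, and the mixing time enters once. The proof also sharpens the theorem. For mixing time $\tau$ and stepsizes $a/(k+K_0)$ with $K_0\gtrsim\tau\log(1/\delta)$, the stochastic error is $O\bigl(\tau\log((k+1)/\delta)/(k+K_0)\bigr)$ at all times $k$, with probability at least $1-\delta$.
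\end{abstract}

\section{Introduction}

When the data for a stochastic gradient method come from a Markov chain, each gradient is biased given the past, and the bias averages out only over a mixing time. How much does this cost in a high-probability guarantee? We consider the question for the recursion
\begin{equation}\label{eq:sgd}
 x_{k+1}=x_k-\alpha_kG_k,\qquad G_k=g(x_k,Z_k)+M_{k+1},
\end{equation}
with a Markov chain $(Z_k)$ and martingale differences $(M_k)$. The objective $f$ is smooth and satisfies the PL inequality \cite{polyak,karimi}. The noise may grow with the gap $\Delta_k=f(x_k)-\inf f$.

Kar et al.\ \cite{kar} bounded $\Delta_k$ by $\widetilde O(\tmix^2/k)$, with high probability and for all $k$ at once. They left open whether one power of the mixing time suffices. The main theorem of Sarkar, Chakrabartty and Aggarwal \cite[Theorem~1]{sca} shows that it does, and their two-state example \cite[Theorem~2]{sca} shows that one power is necessary. This paper gives a simpler proof of that main theorem, under the same assumptions and for an arbitrary uniform mixing profile.

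\subsection{Technical challenge and proof novelty}

The Markovian error is a function of both the chain and an iterate that depends on the history of the chain. Concentration inequalities for a fixed observable therefore do not apply to it directly.

\paragraph{The two existing routes.}
In \cite{kar}, the Poisson equation converts the error into a martingale. Its increments are proportional to the mixing time, and the Azuma--Hoeffding inequality squares them. To avoid this loss, \cite{sca} drops the Poisson equation. For each terminal time, it unrolls the recursion with product weights, chooses a lag, and divides the noise into five sums. One of these is divided again into residue classes. Union bounds over the classes and the terminal times then close an induction. The proof takes ten lemmas, and two more check its conditions under geometric mixing.

\paragraph{Our approach: a corrector outside the exponent.}
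The rescaled gap $(k+K_0-1)\Delta_k$ telescopes, so no weights are needed. It suffices to bound the partial sums of
\[
 D_k=2\Delta_k-a\ip{\nabla f(x_k)}{G_k}.
\]
On a sublevel set of $f$, we have $|D_k|\lesssim\sqrt{\Delta_k}$. The Poisson equation supplies a corrector with $|W_{k+1}|\lesssim\tau\sqrt{\Delta_k}$, where $\tau$ is the mixing time. After correction, the drift of $D_k$ is at most $-2\Delta_k$. Up to a small compensator, our supermartingale is
\[
 (1+\theta W_k)\exp\Bigl(\theta\sum_{j<k}D_j\Bigr).
\]
One step of this process is governed by the inequality
\begin{equation}\label{eq:key}
 e^s(1+t)=e^s+t+t(e^s-1)\le 1+s+t+s^2+2|st|,\qquad |s|\le1,\ t\in\R,
\end{equation}
which follows from $e^s\le1+s+s^2$ and $|e^s-1|\le2|s|$. \emph{There is no $t^2$ term.} With $s=\theta D_k$ and $t=\theta W_{k+1}$, the second-order terms are $O(\theta^2\tau\Delta_k)$. The drift $-2\theta\Delta_k$ absorbs them for $\theta$ of order $1/\tau$, and Ville's inequality gives deviations of order $\tau\log(1/\delta)$. The same termwise estimate for $e^{s+t}$ would contain $t^2$ and would require $\theta$ of order $1/\tau^2$.

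\subsection{Contributions}

\begin{enumerate}
\item We prove the main theorem of \cite{sca} in full (Theorem~\ref{thm:profile}) from three short lemmas. There are no product weights, lag windows, residue classes or union bounds in the argument. Ville's inequality is the only concentration result that we quote.
\item The proof yields a sharper bound (Theorem~\ref{thm:sharp}), with a single logarithm and a single condition on the stepsize offset $K_0$.
\item The versions for geometric mixing and for local assumptions follow in a few lines each (Corollaries~\ref{cor:geo} and~\ref{cor:local}).
\end{enumerate}
The lower bounds and the heavy-tailed block method of \cite{sca} are separate results, which we neither use nor reprove.

\section{Related work}

Table~\ref{tab:compare} compares the three analyses of \eqref{eq:sgd}. The paragraphs below identify the sources of our ingredients.

\begin{table}[ht]
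\centering\small
\caption{Time-uniform bounds for Markovian PL-SGD under geometric mixing, with problem constants omitted. Here $N_k=k+K_0$, and $q_k\ge1$ is defined in \eqref{eq:theta}.}
\label{tab:compare}
\smallskip
\begin{tabularx}{\textwidth}{@{}lYl@{}}
\toprule
\textbf{Work}&\textbf{Method}&\textbf{Stochastic term}\\
\midrule
Kar et al.\ \cite{kar}&Poisson equation; Azuma--Hoeffding for each terminal time&$\tmix^2\log(k/\delta)/k$\\[2pt]
Sarkar et al.\ \cite{sca}&Lag blocking; Azuma--Hoeffding for each terminal time and residue class&$\tmix\,q_k^2\log^2(N_k/\delta)/N_k$\\[2pt]
This paper&Poisson equation; Ville's inequality once&$\tmix\log\bigl(N_k/(K_0\delta)\bigr)/N_k$\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Closest PL-SGD results.}
The model originates in \cite{kar}. The formulation used here and Theorem~\ref{thm:profile} are from \cite{sca}. The elementary size and continuity bounds in our Lemma~\ref{lem:step} have counterparts in those papers, and we prove them again. Both papers also handle the growing noise by working until the iterates first leave a good set, with an offset depending on $\delta$; see also Chandak \cite{chandak}. We use this idea with one fixed sublevel set.

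\paragraph{Exponential supermartingales.}
For martingale noise, Chen, Maguluri and Zubeldia \cite{cmz} and Chen, Feng and Wang \cite{cfw} exponentiate the rescaled error, subtract a logarithmic compensator, and apply Ville's inequality. Our proof has the same outline. The observation that the variance of the SGD error term is controlled by the error itself is central to Harvey et al.\ \cite{harvey}. The closest Markovian construction is that of Agrawal, Maguluri and Zubeldia \cite{amz}, for stochastic approximation with a finite chain and a unique fixed point. They add a Poisson correction to the error and bound the moment-generating function of the sum, so their corrector is inside the exponent.

\paragraph{Poisson correctors.}
The use of the Poisson equation in stochastic approximation is classical \cite{metivier}. Multiplying an exponential by $1+\theta W$ is an instance of the perturbed test function method \cite{kushner}. For a fixed observable, this factor is the first-order approximation to the eigenfunction of the exponentially tilted kernel \cite{km}. For fixed observables it is also known that the Poisson equation, combined with further arguments, can give sharp dependence on the mixing time \cite{durmus,peng}. Our contribution is to observe that the first-order factor alone gives the linear dependence for PL-SGD, because the PL drift pays for the entire second-order error.

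\section{Problem formulation and assumptions}

Let $f:\R^d\to\R$ be differentiable with $f^\star:=\inf f>-\infty$. Put $\Delta(x):=f(x)-f^\star$ and $\Delta_k:=\Delta(x_k)$. The iterates follow \eqref{eq:sgd} with a measurable oracle $g$, and
\[
 \calF_k:=\sigma(x_0,Z_0,\dots,Z_k,M_1,\dots,M_k).
\]
We take $x_0$ deterministic. A random $x_0$ is covered by running the proofs conditionally on $\calF_0$. The following assumptions are those of \cite{sca}; $\pi$ denotes the invariant law of the chain.

\begin{assumption}[Objective]\label{ass:f}
The gradient $\nabla f$ is $L$-Lipschitz, and for some $\mu>0$ we have $\|\nabla f(x)\|^2\ge2\mu\Delta(x)$ at every $x$.
\end{assumption}

Smoothness gives $f^\star\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$, and hence
\begin{equation}\label{eq:grad}
 \|\nabla f(x)\|^2\le2L\Delta(x).
\end{equation}

\begin{assumption}[Oracle and ABC envelope]\label{ass:g}
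We have $\E[M_{k+1}\mid\calF_k]=0$ for all $k$ and $\int g(x,z)\,\pi(dz)=\nabla f(x)$ for all $x$. Each map $g(\cdot,z)$ is $L_g$-Lipschitz. For some $A,B,C\ge0$ and all $k,x,z$,
\[
 \|G_k\|^2\le A\|\nabla f(x_k)\|^2+B\Delta_k+C\quad\text{a.s.},\qquad
 \|g(x,z)\|^2\le A\|\nabla f(x)\|^2+B\Delta(x)+C.
\]
\end{assumption}

\begin{assumption}[Markov chain and mixing profile]\label{ass:Z}
The chain takes values in an arbitrary measurable space, has kernel $P$ with $\pi P=\pi$, and satisfies $\Pp(Z_{k+1}\in\cdot\mid\calF_k)=P(Z_k,\cdot)$. Its mixing profile
\[
 \varepsilon(m):=\sup_z\|P^m(z,\cdot)-\pi\|_{\mathrm{TV}}
\]
tends to zero as $m\to\infty$.
\end{assumption}

Throughout, $\delta\in(0,e^{-1})$, and the stepsizes are
\[
 \alpha_k=\frac a{N_k},\qquad N_k:=k+K_0,\qquad a\ge\frac2\mu,\qquad K_0\ge1.
\]
We measure mixing by the integer
\begin{equation}\label{eq:tau}
 \tau:=\min\{m\ge1:\varepsilon(m)\le1/4\},
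\end{equation}
which is finite under Assumption~\ref{ass:Z}.

\paragraph{Notation.}
Total variation is normalized as $\|\nu-\nu'\|_{\mathrm{TV}}=\sup_E|\nu(E)-\nu'(E)|$, so that $|\int\varphi\,d(\nu-\nu')|\le2\|\varphi\|_\infty\|\nu-\nu'\|_{\mathrm{TV}}$. We write $P\varphi(z)=\int\varphi(z')P(z,dz')$ and $u\wedge v=\min\{u,v\}$. A \emph{problem constant} depends only on $a,\mu,L,L_g,A,B,C$.

\section{High-probability upper bounds}

\subsection{Upper bound for a general mixing profile}

The theorem of \cite{sca} is expressed through the following quantities, defined for $k\ge1$:
\begin{gather}
 \widehat m_k:=\min\Bigl\{m\ge1:\varepsilon(m)\le\frac{\delta}{32N_k^4}\Bigr\},\qquad m_k:=k\wedge\widehat m_k,\notag\\
 u_k:=\log\frac{16(m_k+1)(k+1)^2}{\delta},\qquad q_k:=1+\frac{m_k}{K_0},\qquad\Theta_k:=m_ku_kq_k^2.\label{eq:theta}
\end{gather}

\begin{theorem}[Mixing-profile bound of Sarkar, Chakrabartty and Aggarwal]\label{thm:profile}
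Under Assumptions~\ref{ass:f}--\ref{ass:Z}, there are problem constants $\rho_0\in(0,1)$ and $C_\star<\infty$ with the following property. If $\Theta_k/N_k\le\rho_0$ for all $k\ge1$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:profile}
 \Delta_k\le\frac{2K_0\Delta_0+C_\star(1+\Theta_k)}{k+K_0}\qquad\text{for all }k\ge1.
\end{equation}
\end{theorem}

Appendix~\ref{app:profile} deduces this from Theorem~\ref{thm:sharp} below.

\begin{remark}[Relation to the original statement]
Theorem~1 of \cite{sca} has the same conclusion. It assumes in addition that $K_0$ exceeds a constant threshold and that $\frac{m_k}{N_k}\bigl(1+\log\frac{N_k}{K_0}+\frac{m_k}{K_0}\bigr)\le\rho_0$, and it allows the constants to depend on $\Delta_0$. The statement above therefore contains the original one.
\end{remark}

\subsection{A sharper bound without windows}

\begin{theorem}[Single-logarithm bound]\label{thm:sharp}
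Under Assumptions~\ref{ass:f}--\ref{ass:Z}, there is a problem constant $\kappa>1$ with the following property. If
\begin{equation}\label{eq:offset}
 K_0\ge\kappa\tau\log(1/\delta),
\end{equation}
then with probability at least $1-\delta$,
\begin{equation}\label{eq:sharp}
 \Delta_k\le\frac1{N_k}\Bigl(2K_0\Delta_0+\kappa\,(k\wedge\tau)\log\frac{N_k}{K_0\delta}\Bigr)\le2\Delta_0+1\qquad\text{for all }k\ge1.
\end{equation}
\end{theorem}

Appendix~\ref{app:sharp} contains the proof, with an explicit $\kappa$ that we have not optimized.

\begin{corollary}[Geometric mixing]\label{cor:geo}
Under Assumptions~\ref{ass:f}--\ref{ass:Z}, let $\tmix\ge1$ satisfy $\varepsilon(m)\le2^{-\lfloor m/\tmix\rfloor}$ for all $m$. If $K_0\ge3\kappa\tmix\log(1/\delta)$, then with probability at least $1-\delta$ we have both \eqref{eq:profile} and
\[
 \Delta_k\le\frac{2K_0\Delta_0+3\kappa\tmix\log\bigl((1+k/K_0)/\delta\bigr)}{k+K_0}\qquad\text{for all }k\ge1.
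\]
\end{corollary}

See Appendix~\ref{app:cor} for the proof. The corresponding corollary in \cite{sca} requires $K_0$ to be at least a constant times $\tmix(1+\log(e\tmix/\delta))^3$.

\section{Relaxing global assumptions}

The argument uses the PL inequality and the oracle only on the set
\[
 \mathcal S:=\{x:\Delta(x)\le2\Delta_0+1\}.
\]
It thus recovers the local theorem of \cite{sca}, with an explicit sublevel set.

\begin{corollary}[Local assumptions]\label{cor:local}
Keep global smoothness, the martingale-difference property and Assumption~\ref{ass:Z}. Require the PL inequality and the conditions on $g$ only at points of $\mathcal S$, and the bound on $G_k$ only when $x_k\in\mathcal S$. Then Theorems~\ref{thm:profile} and~\ref{thm:sharp} still hold, and on the same event of probability at least $1-\delta$ every iterate lies in $\mathcal S$.
\end{corollary}

This is also proved in Appendix~\ref{app:cor}.

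\section{Proof roadmap}

\paragraph{Single-logarithm bound: Theorem~\ref{thm:sharp}.}
Lemma~\ref{lem:poisson} solves the Poisson equation by a geometric series. Lemma~\ref{lem:step} bounds the change in the rescaled gap and in the corrector over one SGD step. Lemma~\ref{lem:super} uses \eqref{eq:key} to construct the supermartingale, which controls $\sum_{j<k}D_j$ up to the exit time from $\mathcal S$. Telescoping gives \eqref{eq:sharp} up to and including that time, and \eqref{eq:sharp} itself rules out an exit.

\paragraph{Mixing-profile bound: Theorem~\ref{thm:profile}.}
Each window $m_k$ is at least $k\wedge\tau$, so \eqref{eq:sharp} implies \eqref{eq:profile}. The hypothesis on $\Theta_k$ at the single index $k=\tau$ implies \eqref{eq:offset}.

\section{Conclusion}

The linear dependence of high-probability PL-SGD bounds on the mixing time follows from a one-step drift computation. The Poisson equation costs only one factor of the mixing time when its solution multiplies the exponential test function. We do not claim that the remaining term $\log(N_k/K_0)$ is optimal: for strongly convex objectives with martingale noise, an iterated logarithm is attainable \cite{cfw}.

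\appendix

\section{Deterministic estimates}\label{app:det}

\begin{lemma}[Poisson equation]\label{lem:poisson}
Let $\varphi$ be bounded and measurable with $\int\varphi\,d\pi=0$. Then $U\varphi:=\sum_{i\ge0}P^i\varphi$ converges uniformly, $\|U\varphi\|_\infty\le2\tau\|\varphi\|_\infty$, and $PU\varphi=U\varphi-\varphi$.
\end{lemma}

\begin{proof}
Since $\varphi$ is centered, $\|P^\tau\varphi\|_\infty\le2\varepsilon(\tau)\|\varphi\|_\infty\le\frac12\|\varphi\|_\infty$. The operator $P$ preserves $\pi$-means and does not increase the supremum norm. Hence $\|P^i\varphi\|_\infty\le2^{-\lfloor i/\tau\rfloor}\|\varphi\|_\infty$. Summing over $i$ gives the bound, and shifting the index gives the identity.
\end{proof}

Put $\xi(x,z):=g(x,z)-\nabla f(x)$ and $h(x,z):=\ip{\nabla f(x)}{\xi(x,z)}$. By Assumption~\ref{ass:g}, each $h(x,\cdot)$ is bounded and centered under $\pi$. We may therefore define the jointly measurable corrector
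\[
 V(x,\cdot):=-a\,Uh(x,\cdot).
\]
We also set
\[
 S_k:=(N_k-1)\Delta_k,\qquad D_k:=2\Delta_k-a\ip{\nabla f(x_k)}{G_k},\qquad\beta_k:=\frac{1+\Delta_k}{N_k}.
\]

\begin{lemma}[One-step bounds]\label{lem:step}
There is a problem constant $c\ge1$ such that, almost surely, for all $k\ge0$ and all $z$,
\begin{gather}
 S_{k+1}-S_k\le D_k-\Delta_k+c\beta_k,\label{eq:descent}\\
 |D_k|\le c\sqrt{\Delta_k(1+\Delta_k)},\qquad|V(x_k,z)|\le c\tau\sqrt{\Delta_k(1+\Delta_k)},\label{eq:size}\\
 |V(x_{k+1},z)-V(x_k,z)|\le c\tau\beta_k.\label{eq:move}
\end{gather}
\end{lemma}

\begin{proof}
Let $b:=\max\{1,\,a,\,L+L_g,\,\sqrt{2L}+\sqrt{2AL+B+C}\}$ and $c:=6b^7$. Both $\nabla f$ and $\xi(\cdot,z)$ are $b$-Lipschitz. By \eqref{eq:grad} and Assumption~\ref{ass:g},
\[
 \|\nabla f(x_k)\|\le b\sqrt{\Delta_k},\qquad\max\{\|G_k\|,\|\xi(x_k,z)\|\}\le b\sqrt{1+\Delta_k}.
\]
In particular, the step length $\eta:=\|x_{k+1}-x_k\|$ is at most $b^2\sqrt{1+\Delta_k}/N_k$. Smoothness now gives \eqref{eq:descent}:
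\[
 S_{k+1}=N_k\Delta_{k+1}\le N_k\Delta_k-a\ip{\nabla f(x_k)}{G_k}+\tfrac L2N_k\eta^2\le S_k+D_k-\Delta_k+b^5\beta_k.
\]
By Cauchy--Schwarz, $|D_k|\le(2+b^3)\sqrt{\Delta_k(1+\Delta_k)}$ and $|h(x_k,z)|\le b^2\sqrt{\Delta_k(1+\Delta_k)}$. With Lemma~\ref{lem:poisson}, these prove \eqref{eq:size}. Finally,
\begin{align*}
 |h(x_{k+1},z)-h(x_k,z)|&\le b\eta\,\|\xi(x_k,z)\|+b\eta\,\|\nabla f(x_{k+1})\|\\
 &\le b^2\eta\bigl(2\sqrt{1+\Delta_k}+\eta\bigr)\le3b^6\beta_k.
\end{align*}
Applying Lemma~\ref{lem:poisson} to the centered function $h(x_{k+1},\cdot)-h(x_k,\cdot)$ proves \eqref{eq:move}.
\end{proof}

\section{The supermartingale estimate}\label{app:super}

We use Ville's inequality \cite{ville}: a nonnegative supermartingale $(X_k)$ satisfies $\Pp(\sup_kX_k\ge\lambda)\le\E X_0/\lambda$ for every $\lambda>0$. Set
\[
 \ell:=\log(1/\delta)>1,\qquad R:=2+2\Delta_0,\qquad T:=\inf\{k:1+\Delta_k>R\}.
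\]
Then $T$ is a stopping time with values in $\{1,2,\dots\}\cup\{\infty\}$.

\begin{lemma}[Partial sums up to the exit time]\label{lem:super}
With probability at least $1-\delta$, for all integers $0\le k\le T$,
\[
 \sum_{j<k}D_j\le6c^2R\tau\ell+2c\tau\sum_{j<k}\beta_j.
\]
\end{lemma}

\begin{proof}
Let $W_0:=V(x_0,Z_0)$, $W_{k+1}:=V(x_k,Z_{k+1})$, and $r_k:=|V(x_k,Z_k)-W_k|$. Both $W_k$ and $r_k$ are $\calF_k$-measurable. Define the adapted process
\[
 \Phi_k:=(1+\theta W_k)\exp\Bigl(\theta\sum_{j<k}(D_j-2r_j)\Bigr),\qquad\theta:=\frac1{3c^2R\tau}.
\]
By \eqref{eq:size}, $|\theta D_k|\le\frac13$ for $k<T$ and $|\theta W_k|\le\frac13$ for $k\le T$. Thus each $\Phi_{k\wedge T}$ is positive and bounded. We show that $(\Phi_{k\wedge T})$ is a supermartingale.

Work on the event $\{k<T\}\in\calF_k$. The martingale-difference property, the Markov property and Lemma~\ref{lem:poisson} give
\begin{align*}
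 \E[D_k\mid\calF_k]&=2\Delta_k-a\|\nabla f(x_k)\|^2-a\,h(x_k,Z_k),\\
 \E[W_{k+1}\mid\calF_k]&=V(x_k,Z_k)+a\,h(x_k,Z_k).
\end{align*}
By the PL inequality and $a\ge2/\mu$, we have $a\|\nabla f(x_k)\|^2\ge4\Delta_k$. Adding the two lines therefore yields
\begin{equation}\label{eq:drift}
 \E[D_k+W_{k+1}\mid\calF_k]\le W_k+r_k-2\Delta_k.
\end{equation}
Apply \eqref{eq:key} with $s=\theta D_k$ and $t=\theta W_{k+1}$. By \eqref{eq:size} and $1+\Delta_k\le R$,
\[
 s^2+2|st|\le(1+2\tau)\,\theta^2c^2R\Delta_k\le\theta\Delta_k.
\]
The negative term in \eqref{eq:drift} absorbs this error, so
\[
 \E\bigl[e^{\theta D_k}(1+\theta W_{k+1})\mid\calF_k\bigr]\le1+\theta W_k+\theta r_k\le(1+\theta W_k)\,e^{2\theta r_k},
\]
where the last step uses $1+\theta W_k\ge\frac12$. Equivalently, $\E[\Phi_{k+1}\mid\calF_k]\le\Phi_k$ on $\{k<T\}$, as required.

Since $\Phi_0\le\frac43$, Ville's inequality gives $\sup_k\Phi_{k\wedge T}\le4/(3\delta)$ with probability at least $1-\delta$. On this event, for $k\le T$, the bound $1+\theta W_k\ge\frac23$ implies
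\[
 \sum_{j<k}(D_j-2r_j)\le\theta^{-1}\log(2/\delta)\le6c^2R\tau\ell.
\]
The lemma follows because $r_0=0$ and, by \eqref{eq:move}, $r_j\le c\tau\beta_{j-1}$ for $1\le j<T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}: single-logarithm bound}\label{app:sharp}

\begin{proof}
Take $\kappa:=24c^2$. Work on the event of Lemma~\ref{lem:super}, and fix an integer $1\le k\le T$. Summing \eqref{eq:descent} gives
\[
 S_k-S_0\le6c^2R\tau\ell+\sum_{j<k}(3c\tau\beta_j-\Delta_j).
\]
By \eqref{eq:offset} we have $N_j\ge3c\tau$, so
\[
 3c\tau\beta_j-\Delta_j\le\frac{3c\tau}{N_j}\le6c\tau\log\frac{N_{j+1}}{N_j}.
\]
Hence $S_k-S_0\le6c^2\tau\bigl(R\ell+\log(N_k/K_0)\bigr)$. Directly from \eqref{eq:descent} and \eqref{eq:size}, we also have $S_k-S_0\le2cRk$. Using the first bound for $k\ge\tau$ and the second for $k<\tau$, we obtain
\[
 S_k\le(K_0-1)\Delta_0+\frac\kappa4\,(k\wedge\tau)\Bigl((2+2\Delta_0)\ell+\log\frac{N_k}{K_0}\Bigr).
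\]
Multiply by $N_k/(N_k-1)$. This factor is at most $2$, and $(K_0-1)N_k/(N_k-1)\le K_0$. Therefore
\[
 N_k\Delta_k\le(K_0+\kappa\tau\ell)\Delta_0+\kappa\,(k\wedge\tau)\Bigl(\ell+\log\frac{N_k}{K_0}\Bigr).
\]
As $\kappa\tau\ell\le K_0$, this gives the first inequality in \eqref{eq:sharp}. For the second, the same condition, $\ell>1$, and $1+\log y\le y$ show that the middle expression in \eqref{eq:sharp} is at most
\[
 \frac{K_0}{N_k}\Bigl(2\Delta_0+1+\log\frac{N_k}{K_0}\Bigr)\le2\Delta_0+1.
\]
If $T$ were finite, taking $k=T$ would give $1+\Delta_T\le R$, contrary to the definition of $T$. So $T=\infty$ on our event, and \eqref{eq:sharp} holds for all $k\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:profile}: mixing-profile bound}\label{app:profile}

\begin{proof}
Take $\rho_0:=1/\kappa$ and $C_\star:=\kappa$. Since $\delta/(32N_k^4)\le1/4$, definition \eqref{eq:tau} gives $\widehat m_k\ge\tau$. Thus $m_k\ge k\wedge\tau$ for all $k\ge1$, and $m_\tau=\tau$. As $q_\tau=N_\tau/K_0\ge1$, the hypothesis at $k=\tau$ gives
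\[
 \frac1\kappa\ge\frac{\Theta_\tau}{N_\tau}=\frac{\tau u_\tau q_\tau}{K_0}\ge\frac{\tau\log(1/\delta)}{K_0}.
\]
This is \eqref{eq:offset}, so Theorem~\ref{thm:sharp} applies. Since $N_k/K_0\le k+1$,
\begin{equation}\label{eq:compare}
 (k\wedge\tau)\log\frac{N_k}{K_0\delta}\le m_ku_k\le\Theta_k,
\end{equation}
and \eqref{eq:profile} follows from \eqref{eq:sharp}.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:geo} and~\ref{cor:local}: geometric mixing and localization}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:geo}]
We have $\varepsilon(\lceil2\tmix\rceil)\le1/4$, so $\tau\le\lceil2\tmix\rceil\le3\tmix$. Theorem~\ref{thm:sharp} gives the displayed bound. It also gives \eqref{eq:profile}, because \eqref{eq:compare} holds for every $K_0\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
The stopping time $T$ is the first exit time from $\mathcal S$. The proofs above use \eqref{eq:descent}, \eqref{eq:size} and \eqref{eq:drift} only for $k<T$, and \eqref{eq:move} only for $k+1<T$. The terminal corrector $W_T=V(x_{T-1},Z_T)$ also involves only a point of $\mathcal S$. Apart from smoothness and its consequence \eqref{eq:grad}, every assumption on $f$ and on the oracle is thus invoked within $\mathcal S$. The proofs apply unchanged, and they show that $T=\infty$ on the event of Lemma~\ref{lem:super}.
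\end{proof}

\end{document}
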